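# Perforated Values and Hidden Convexity in Quasimonotone Variational Inequality Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Existence theorems for generalized variational inequalities often replace convex values by contractible ones. For quasimonotone mappings, the exact condition on the values is determined. Let $V$ be quasimonotone, nonempty-valued and locally bounded, with norm-to-weak\* closed graph, on a solid closed convex subset $K$ of a separable Banach space. The variational inequality is solvable on every nonempty weakly compact convex subset of $K$ if and only if no value at an interior point of $K$ is *ray-perforated*. Such a value is finite-dimensional and misses the origin, and its rays fill a linear subspace or a convex cone with a hole in it. If $V$ is also monotone, then either all its interior values are convex, or one of them is a finite-dimensional convex body with part of its relative interior removed. In particular, if the interior values are all contractible, then they are all convex. Applications to complementarity problems, nearest points, saddle points and consumer demand are given.

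## 1. Introduction

Following Saigal [15] and Chan and Pang [8], Yao [18] developed a theory of variational inequality and complementarity problems for mappings $V(x)=\{\theta(x,y):y\in F(x)\}$, where $\theta$ is continuous and $F$ has contractible values. Several of his theorems also assume that $V$ is monotone or pseudo-monotone. The two hypotheses play separate roles there. Contractibility permits the use of the Eilenberg–Montgomery theorem [9], and monotonicity keeps approximate solutions bounded.

It is natural to ask how they interact. *How nonconvex can the values of such a mapping be, and which sets can replace contractible ones without losing solvability?*

We answer both questions for locally bounded quasimonotone mappings with closed graph on a solid closed convex set in a separable Banach space. The only obstruction to solvability on all weakly compact convex subsets is a finite-dimensional value of one explicit geometric type. When no such value occurs, every interior value either contains the origin or generates a convex cone. Thus no topological hypothesis on the values is needed, and no hypothesis at all on the shape of the infinite-dimensional ones.

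In Section 2 we define perforated and ray-perforated sets. Section 3.1 contains some existence lemmas, and Section 3.2 the main results, Theorems 3.2.4 and 3.2.5. In Section 3.3 we specialize to monotone mappings and determine which families of compact sets guarantee solvability. In Section 3.4 we show that the solution set is convex in the pseudo-monotone case.

Section 4 treats quasi-variational and complementarity problems, and Section 5 gives applications. One of them is that every nonconvex closed subset of $\mathbf R^n$ admits a point whose nearest points form a round sphere, possibly of dimension zero.

## 2. Notations and Preliminaries

Throughout, $B$ is a real separable Banach space, and its dual $B^*$ carries the weak\* topology. The set $K\subset B$ is nonempty, closed and convex. It is *solid* if $\mathrm{int}(K)\ne\emptyset$. A *polytope* is the convex hull of a nonempty finite set. The dimension of a set is that of its affine hull, and $\mathcal H^k$ is Hausdorff measure.

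For $A\subset B^*$ we write $\mathrm{Co}(A)$ for the convex hull, $C(A)$ for the closed convex cone generated by $A$, and $\mathbf R_+A=\{\lambda y:\lambda\ge0,\ y\in A\}$. For every finite-dimensional subspace $L\subset B^*$ there is a subspace $G\subset B$ such that restriction is an isomorphism of $L$ onto $G^*$. We call such a $G$ *dual to* $L$.

**Definition 2.1** A point-to-set mapping $V$ from $K$ into $B^*$ is *regular* if it is nonempty-valued and locally bounded in norm, and its graph is closed in the product of the norm and weak\* topologies.

In $\mathbf R^n$ these are the nonempty-valued, upper continuous and uniformly compact mappings of [18]. The values of a regular mapping are compact. Moreover, if $x_i\to x$ in $K$ and $y_i\in V(x_i)$, then a subsequence of $\{y_i\}$ converges to some $y\in V(x)$. Along it, $\langle y_i,v_i\rangle\to\langle y,v\rangle$ whenever $v_i\to v$ in norm. We refer to this as *passing to the limit*.

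The mapping $V$ is called *monotone*, *pseudo-monotone* or *quasimonotone* if, for all $y\in V(x)$ and $y'\in V(x')$, respectively,

$$\langle y'-y,x'-x\rangle\ge0,$$
$$\langle y,x'-x\rangle\ge0\ \Longrightarrow\ \langle y',x'-x\rangle\ge0,$$
$$\langle y,x'-x\rangle>0\ \Longrightarrow\ \langle y',x'-x\rangle\ge0.$$

Each property implies the next.

**Definition 2.2** Let $A\subset B^*$ be nonempty and compact, and let $L=\mathrm{span}\,A$.

(i) $A$ is *perforated* if it is finite-dimensional, is not convex, and contains the relative boundary of $\mathrm{Co}(A)$.

(ii) $A$ is *ray-convex* if $0\in A$, or if $\mathbf R_+A$ is convex and is not a linear subspace.

(iii) $A$ is *ray-perforated* if $0\notin A$, $\dim L<\infty$, and one of the following holds:

  (a) $\mathbf R_+A=L$;

  (b) $C(A)\ne L$ and $\partial_L C(A)\subset\mathbf R_+A\ne C(A)$, where $\partial_L$ is the boundary in $L$.

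Two points, a circle and a planar annulus are perforated. Three non-collinear points and a knotted curve are not. A convex set is ray-convex. A ray-perforated set is not ray-convex; in case (b) this is because $\mathbf R_+A$ is closed.

**Definition 2.3** The set $A$ *surrounds* a subspace $E\subset B$ if for each nonzero $e\in E$ there is a $y\in A$ with $\langle y,e\rangle>0$. The *index* $\mathrm{ind}\,A$ is the supremum of the dimensions of the finite-dimensional subspaces that $A$ surrounds.

**Lemma 2.4** *Let $A$ and $L$ be as above.*

(i) *If $\dim L=\infty$, then $\mathrm{ind}\,A=\infty$. Otherwise $\mathrm{ind}\,A$ equals $\dim L$ if $C(A)=L$, and $\dim L-1$ if $C(A)\neq L$. A set of index $0$ is ray-convex.*

(ii) *Suppose that $\langle y,a\rangle=1$ for some $a\in B$ and all $y\in A$. Then $\mathrm{ind}\,A=\dim A$. Moreover, $A$ is ray-convex if and only if it is convex, and ray-perforated if and only if it is perforated.*

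(iii) *If $A$ is ray-perforated, then it surrounds a subspace $E$ of dimension $\mathrm{ind}\,A$ on which no element of $A$ vanishes identically.*

**Proof.** (i) Let $y_0,\dots,y_j\in A$ be linearly independent, and let $e_0,\dots,e_j\in B$ be biorthogonal to them. Then $A$ surrounds $\{\sum t_ie_i:\sum t_i=0\}$. Hence $\mathrm{ind}\,A\ge\dim L-1$.

Now let $\dim L<\infty$. A surrounded subspace injects into $L^*$, so its dimension is at most $\dim L$. Equality can be attained exactly when no nonzero functional on $L$ is nonpositive on $A$, that is, when $C(A)=L$. A set of index $0$ therefore lies on a ray.

(ii) The rays of $\mathbf R_+A$ correspond bijectively to the points of $A$, and $C(A)$ contains no line. If $\dim L<\infty$, then $\dim L=\dim A+1$ and $C(A)=\mathbf R_+\mathrm{Co}(A)$. The boundary rays of this cone are those through the relative boundary of $\mathrm{Co}(A)$. The assertions follow.

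(iii) Let $G$ be dual to $L$. In case (a), take $E=G$. In case (b), choose $q\in C(A)\setminus\mathbf R_+A$ and put $E=\{e\in G:\langle q,e\rangle=0\}$. The point $q$ is nonzero and interior to $C(A)$ in $L$.

A nonzero $e\in E$ is a nonzero functional on $L$ that vanishes at $q$. It is therefore positive somewhere on $C(A)$, and hence somewhere on $A$. An element of $A$ vanishing on $E$ would be a nonzero multiple of $q$. A positive multiple is excluded by the choice of $q$. A negative one would make $0$ interior to $C(A)$, and so give $C(A)=L$. □

We use the following case of [18, Corollary 3.1.3].

**Theorem 2.5** *Let $P\subset\mathbf R^n$ be nonempty, compact and convex, and let $Y\subset\mathbf R^m$ be closed and convex. Let $F$ be a regular contractible-valued mapping from $P$ into $Y$, and let $\theta:P\times Y\to\mathbf R^n$ be continuous. Then there exist $x\in P$ and $y\in F(x)$ with $\langle\theta(x,y),u-x\rangle\ge0$ for all $u\in P$.* □

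It follows by applying the Eilenberg–Montgomery theorem [9] to $(x,y)\mapsto\{\pi_P(x-\theta(x,y))\}\times F(x)$ on $P\times\mathrm{Co}(F(P))$, where $\pi_P$ is the projection onto $P$.

## 3. The Generalized Variational Inequality Problem

For a convex set $P\subset K$, the problem $GVIP(V,P)$ is to find $x\in P$ and $y\in V(x)$ such that

$$\langle y,u-x\rangle\ge0,\quad\forall\,u\in P.$$

We call $x$ a *solution* and say that $V$ is *solvable on* $P$. A point $x\in P$ is a *Minty point* of $P$ if $\langle y,u-x\rangle\ge0$ for all $u\in P$ and all $y\in V(u)$.

Earlier existence results are of two kinds. Those of the first kind assume contractible values and rest on fixed point theory. See Saigal [15], Fang and Peterson [11] and Yao [18], and Nga [14] for Banach spaces.

Those of the second kind assume convex values. Aussel and Hadjisavvas [5] proved solvability for quasimonotone mappings with convex compact values, under a weaker continuity assumption than ours and in more general spaces. Convexity of the values is also a hypothesis in the maximality criteria of Browder [7] and Löhne [13]. Below, convexity is a conclusion, and the condition on the values is necessary as well as sufficient.

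That acyclicity can force convexity is known for special mappings. Examples are support sets (Kosiński [12]) and metric projections (see Vlasov [17]). The closest precedent for our method is the theorem of Albano and Cannarsa [1] on semiconcave functions in $\mathbf R^n$. It says that singularities propagate from a point where the boundary of the superdifferential contains a vector that is not a limit of gradients. We combine a slicing argument in that spirit with the covering method of Zajíček [19]. Our mappings need not have a potential, and adding a constant may destroy their quasimonotonicity.

**Remark.** *Throughout Sections 3 and 4, $V$ is a regular mapping from $K$ into $B^*$, and*

$$N=\{x\in\mathrm{int}(K):V(x)\text{ is not ray-convex}\}.$$

### 3.1. Some Existence Lemmas

The first three lemmas require no monotonicity.

**Lemma 3.1.1** *Let $P\subset K$ be nonempty, compact, convex and finite-dimensional. If $V(z)$ is ray-convex for all $z\in P$, then $V$ is solvable on $P$.*

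**Proof.** Let $E=\mathrm{span}(P-P)$. Identify $E^*$ with $E$ by an inner product, and write $y_E$ for the restriction of $y$ to $E$. If $y_E=0$ for some $z\in P$ and $y\in V(z)$, then $z$ is a solution.

Otherwise the mapping $F(z)=\{y_E/|y_E|:y\in V(z)\}$ is regular on $P$. Fix $z\in P$. The convex cone $D=\mathbf R_+V(z)$ is not a subspace, so it contains a vector $c$ with $-c\notin D$. No nonzero element of $D$ vanishes on $E$. Hence $-c_E$ is not the restriction of any $c'\in D$, for then $c+c'$ would be such an element. It follows that

$$(s,t)\longmapsto\frac{(1-t)s+tc_E}{|(1-t)s+tc_E|}$$

is a contraction of $F(z)$. The result now follows from Theorem 2.5 with $\theta(z,s)=s$. □

**Lemma 3.1.2** *Let $K$ be solid, let $P\subset K$ be a polytope, and let $E=\mathrm{span}(P-P)$. If $N+E$ has empty interior, then $V$ is solvable on $P$.*

**Proof.** Fix $c\in\mathrm{int}(K)$. For $i\ge2$ the polytope $(1-1/i)P+c/i$ lies in $\mathrm{int}(K)$ and in a coset of $E$. By hypothesis, some translate of it by a vector $b_i$ with $\|b_i\|<1/i$ lies in $\mathrm{int}(K)\setminus N$. Lemma 3.1.1 gives $p_i\in P$ and $y_i\in V((1-1/i)p_i+c/i+b_i)$ with $\langle y_i,u-p_i\rangle\ge0$ for all $u\in P$. Extract a convergent subsequence of $\{p_i\}$ and pass to the limit. □

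The next result is a form of Minty's lemma in which solvability replaces convexity of the values.

**Lemma 3.1.3** *Let $P\subset K$ be convex, and suppose that $V$ is solvable on every polytope in $P$. Then every Minty point of $P$ solves $GVIP(V,P)$.*

**Proof.** Let $x$ be a Minty point of $P$, and let $Q\subset P$ be a polytope containing $x$. Let $(z_i,y_i)$ solve the problem on $Q_i=x+(Q-x)/i$. For $u\in Q_i$,

$$\langle y_i,u-x\rangle=\langle y_i,u-z_i\rangle+\langle y_i,z_i-x\rangle\ge0.$$

By homogeneity, $\langle y_i,u-x\rangle\ge0$ for all $u\in Q$. Since $z_i\to x$, passing to the limit gives a $y\in V(x)$ with the same property. So the compact sets $\{y\in V(x):\langle y,u-x\rangle\ge0\}$, $u\in P$, have the finite intersection property, and hence a common point. □

The alternative used in the next proof is due to Aussel and Hadjisavvas [5].

**Lemma 3.1.4** *If $V$ is quasimonotone and solvable on every polytope in $K$, then it is solvable on every nonempty weakly compact convex set $P\subset K$.*

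**Proof.** For $u\in P$, consider the weakly compact set

$$M(u)=\{x\in P:\langle y,u-x\rangle\ge0,\ \forall\,y\in V(u)\}.$$

Suppose that $\mathrm{Co}\{u_1,\dots,u_k\}\subset\bigcup_jM(u_j)$ for all finite subsets of $P$. By Fan's lemma [10], the sets $M(u)$ then have a common point. It is a Minty point of $P$, and Lemma 3.1.3 applies.

Otherwise there are $u_j\in P$, $y_j\in V(u_j)$ and $x\in\mathrm{Co}\{u_1,\dots,u_k\}$ with $\langle y_j,x-u_j\rangle>0$ for all $j$. These inequalities persist for $x'$ in a ball $U$ about $x$. Hence $\langle y',x'-u_j\rangle\ge0$ for all $x'\in P\cap U$ and $y'\in V(x')$. Averaging over $j$ shows that $x$ is a Minty point of $P\cap U$. By Lemma 3.1.3 it is a solution on $P\cap U$, and therefore on $P$. □

### 3.2. Quasimonotonicity and Ray-Perforated Values

*In this subsection $K$ is solid and $V$ is quasimonotone.* For $j\ge1$, put

$$\Sigma_j=\{x\in\mathrm{int}(K):\mathrm{ind}\,V(x)\ge j\}.$$

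Our first lemma adapts arguments known for monotone operators (Zajíček [19, 20], Veselý [16], Alberti and Ambrosio [2]). For a related genericity result on quasimonotone operators, see Aussel and Eberhard [4].

**Lemma 3.2.1**

(i) *If $E\subset B$ is a subspace with $\dim E<j$, then $\Sigma_j+E$ is meager.*

(ii) *If $B=\mathbf R^n$, then $\Sigma_j$ has $\sigma$-finite $\mathcal H^{n-j}$ measure for $j\le n$, and is empty for $j>n$.*

**Proof.** Write $\sigma_x(h)=\max_{y\in V(x)}\langle y,h\rangle$, and fix a countable dense subset of $B$. For $m\in\mathbf N$ and a $j$-dimensional subspace $G$ spanned by vectors from that subset, let

$$S(G,m)=\{x\in\mathrm{int}(K):\ \|y\|\le m\ \ \forall\,y\in V(x),\quad \sigma_x(g)\ge\|g\|/m\ \ \forall\,g\in G\}.$$

Since $\sigma_x$ is Lipschitz, a subspace surrounded by $V(x)$ remains surrounded when its basis is slightly perturbed. So these countably many sets cover $\Sigma_j$.

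Let $x,x'\in S(G,m)$ and $h=x'-x$. Let $g\in G$ be nearest to $h$, and put $\delta=\|h-g\|$. Both $\sigma_x(h)$ and $\sigma_{x'}(-h)$ are at least $\|g\|/m-m\delta$. By quasimonotonicity they are not both positive. Hence $\|g\|\le m^2\delta$, and

$$\|x'-x\|\le(m^2+1)\,\mathrm{dist}(x'-x,G).\tag{1}$$

Inequality (1) extends to the closure $S$ of $S(G,m)$. Thus $S$ is a Lipschitz image of a subset of $B/G$, which proves (ii).

For (i), let $H=G+E$. By (1), each coset of $H$ meets $S$ in a Lipschitz image of a subset of $H/G$. It therefore meets $S+E$ in a Lipschitz image of a subset of $(H/G)\times E$. This space has dimension less than $\dim H$, so the intersection is Lebesgue null in the coset. Hence $S+E$ has empty interior. It is the union of the closed sets $S+\{e\in E:\|e\|\le k\}$, $k\in\mathbf N$, so it is meager. □

The following lemma recovers elements of $V(x)$ from problems on nearby slices that avoid $N$.

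**Lemma 3.2.2** *Let $E\subset B$ be a finite-dimensional subspace such that $N+E$ has empty interior. Let $x\in\mathrm{int}(K)$, let $w\in C(V(x))$ vanish on $E$, and let $v\in B$ satisfy $\langle w,v\rangle>0$. Then some $y\in V(x)$ vanishes on $E$ and satisfies $\langle y,v\rangle\ge0$.*

**Proof.** Choose $v_i\to v$ with $\langle w,v_i\rangle>0$ and $x+i^{-2}v_i\notin N+E$. For large $i$, the set

$$P_i=x+i^{-2}v_i+\{e\in E:\|e\|\le1/i\}$$

lies in $\mathrm{int}(K)\setminus N$. By Lemma 3.1.1 there are $z_i=x+i^{-2}v_i+e_i\in P_i$ and $y_i\in V(z_i)$ such that $e_i$ minimizes $y_i$ over this ball of $E$. That is,

$$\langle y_i,e_i\rangle=-\|y_i|_E\|/i.\tag{2}$$

Since $\langle w,z_i-x\rangle>0$, some element of $V(x)$ is positive at $z_i-x$. Quasimonotonicity gives $\langle y_i,z_i-x\rangle\ge0$. By (2), this reads

$$\langle y_i,v_i\rangle\ge i\,\|y_i|_E\|.$$

The left side is bounded, so $\|y_i|_E\|\to0$. Since $z_i\to x$, the result follows by passing to the limit. □

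**Lemma 3.2.3** *If $x\in\mathrm{int}(K)$ and $V(x)$ is ray-perforated of index $d$, then $V$ is unsolvable on some polytope in $K$ of dimension at most $d$.*

**Proof.** Take $E$ from Lemma 2.4 (iii), and let $P\subset K$ be a small ball about $x$ in $x+E$. Since $V(x)$ surrounds $E$, quasimonotonicity shows that $x$ is a Minty point of $P$. If $V$ were solvable on all polytopes in $P$, then $x$ would be a solution on $P$ by Lemma 3.1.3. Some element of $V(x)$ would then vanish on $E$, a contradiction. □

We can now describe how ray-convexity fails.

**Theorem 3.2.4** *Let $K$ be solid, and let $V$ be regular and quasimonotone. Suppose that $N\ne\emptyset$, and let $d=\min_{x\in N}\mathrm{ind}\,V(x)$. Then*

(i) $1\le d<\infty$;

(ii) *$V(x)$ is ray-perforated for every $x\in N$ with $\mathrm{ind}\,V(x)=d$;*

(iii) *$d$ is the least dimension of a polytope in $K$ on which $V$ is unsolvable;*

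(iv) *if $B=\mathbf R^n$, then $N$ has positive and $\sigma$-finite $\mathcal H^{n-d}$ measure, and $V(x)$ is ray-perforated of index $d$ for $\mathcal H^{n-d}$-almost every $x\in N$.*

**Proof.** By Lemma 2.4 (i), $d\ge1$. We have $N\subset\Sigma_j$ for every integer $j$ with $1\le j\le d$. By Lemma 3.2.1 and Baire's theorem,

$$N+E\text{ has empty interior whenever }\dim E<d.\tag{3}$$

So Lemma 3.2.2 applies to every finite-dimensional $E$ with $\dim E<d$. Fix $x\in N$ with $\mathrm{ind}\,V(x)=d$. Put $A=V(x)$, $C=C(A)$ and $L=\mathrm{span}\,A$, and note that $0\notin A$.

(i) Suppose that $d=\infty$, so that $\dim L=\infty$. Let $w\in C\setminus\{0\}$, and choose $v$ with $\langle w,v\rangle>0$. For each finite-dimensional $E\subset\ker w$, Lemma 3.2.2 gives a $y\in A$ that vanishes on $E$ and has $\langle y,v\rangle\ge0$. By compactness, some $y\in A$ vanishes on all of $\ker w$ and has $\langle y,v\rangle\ge0$. As $y\ne0$, it is a positive multiple of $w$. Thus $\mathbf R_+A=C$.

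Since $A$ is not ray-convex, $C$ must be a subspace, and it is infinite-dimensional. For every finite-dimensional $E\subset B$, some nonzero element of $C$ therefore vanishes on $E$, and hence so does some element of $A$. Compactness now gives $0\in A$, a contradiction.

(ii) By (i), $L$ is finite-dimensional. Let $G$ be dual to $L$. For a nonzero $w\in L$, put $G_w=\{e\in G:\langle w,e\rangle=0\}$ and choose $v$ with $\langle w,v\rangle>0$. If $y\in A$ vanishes on $G_w$ and $\langle y,v\rangle\ge0$, then $y$ is a positive multiple of $w$. There are two cases.

(a) $C=L$. Then $\dim L=d$ and $\dim G_w=d-1$. Lemma 3.2.2 with $E=G_w$ shows that every nonzero $w\in L$ belongs to $\mathbf R_+A$. So $\mathbf R_+A=L$.

(b) $C\ne L$. Then $\dim L=d+1$ and $\dim G_w=d$. Let $w$ be a nonzero point of $\partial_LC$. A supporting hyperplane at $w$ gives a nonzero $a\in G_w$ with $\langle y,a\rangle\le0$ for all $y\in C$. Write $G_w=E\oplus\mathbf Ra$, so that $\dim E=d-1$.

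For $\epsilon>0$, apply Lemma 3.2.2 with $a+\epsilon v$ in place of $v$. We obtain a $y_\epsilon\in A$ that vanishes on $E$ and satisfies

$$0\le-\langle y_\epsilon,a\rangle\le\epsilon\langle y_\epsilon,v\rangle.$$

A cluster point $y\in A$ as $\epsilon\to0$ vanishes on $G_w$ and has $\langle y,v\rangle\ge0$. Hence $w\in\mathbf R_+A$, and so $\partial_LC\subset\mathbf R_+A$. Finally, $\mathbf R_+A\ne C$, because $C$ is not a subspace and $A$ is not ray-convex.

(iii) By (3) and Lemma 3.1.2, $V$ is solvable on all polytopes in $K$ of dimension less than $d$. By (ii) and Lemma 3.2.3, it is unsolvable on one of dimension at most $d$.

(iv) The measure is $\sigma$-finite by Lemma 3.2.1 (ii). Suppose that $\mathcal H^{n-d}(N)=0$. For every subspace $E$ with $\dim E\le d$, the orthogonal projection of $N$ on $E^\perp$ is then Lebesgue null. So $N+E$ has empty interior, and Lemma 3.1.2 contradicts (iii).

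Lastly, $\mathcal H^{n-d}(\Sigma_{d+1})=0$ by Lemma 3.2.1 (ii), and part (ii) applies at every point of $N\setminus\Sigma_{d+1}$. □

This yields the characterization announced in the introduction.

**Theorem 3.2.5** *Let $K$ be solid, and let $V$ be regular and quasimonotone. The following are equivalent:*

(i) *no value $V(x)$ with $x\in\mathrm{int}(K)$ is ray-perforated;*

(ii) *every value $V(x)$ with $x\in\mathrm{int}(K)$ is ray-convex;*

(iii) *$V$ is solvable on every polytope in $K$;*

(iv) *$V$ is solvable on every nonempty weakly compact convex subset of $K$.*

**Proof.** Theorem 3.2.4 gives (i) ⇒ (ii), Lemma 3.1.2 gives (ii) ⇒ (iii), and Lemma 3.1.4 gives (iii) ⇒ (iv). Lemma 3.2.3 gives (iv) ⇒ (i). □

**Remarks.**

(i) Theorem 3.2.4, applied on small balls, shows that the points with ray-perforated values are dense in $N$.

(ii) Quasimonotonicity cannot be omitted. Let $\Gamma=\{\rho(s)s:|s|=1\}\subset\mathbf R^2$, where $\rho>0$ is continuous and $\Gamma$ does not bound a convex region. Put

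$$F_0(x)=\{\rho(x/|x|)\,x/|x|\}\quad(x\ne0),\qquad F_0(0)=\Gamma.$$

Then $F_0$ is regular, and it is unsolvable on the square $Q_0=[-1,1]^2$. The mapping $V(x,t)=F_0(x)\times\{1\}$ on $\mathbf R^3$ has no ray-perforated value, by Lemma 2.4 (ii). It is nevertheless unsolvable on $Q_0\times\{0\}$.

(iii) Separability cannot be omitted. On $\ell^1(I)$ with $I$ uncountable, let

$$V(x)=\{y\in\{-1,1\}^I:y_ix_i=|x_i|,\ \forall\,i\in I\}.$$

This mapping is monotone and bounded, its graph is closed, and all its values are infinite-dimensional. It is unsolvable on the segment joining a coordinate vector to its negative.

### 3.3. Monotonicity and Perforated Values

For monotone mappings, the conclusions concern the values themselves rather than their rays.

**Theorem 3.3.1** *Let $K$ be solid, and let $V$ be regular and monotone. Suppose that the set $M=\{x\in\mathrm{int}(K):V(x)\text{ is not convex}\}$ is nonempty, and let $d=\min_{x\in M}\dim V(x)$. Then*

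(i) *$d<\infty$, and $V(x)$ is perforated for every $x\in M$ with $\dim V(x)=d$;*

(ii) *if $B=\mathbf R^n$, then $M$ has positive and $\sigma$-finite $\mathcal H^{n-d}$ measure, and $V(x)$ is perforated of dimension $d$ for $\mathcal H^{n-d}$-almost every $x\in M$.*

**Proof.** The mapping $(x,t)\mapsto V(x)\times\{1\}$ is regular and monotone on $K\times\mathbf R$. By Lemma 2.4 (ii), its set $N$ is $M\times\mathbf R$, and the index of its value at $(x,t)$ is $\dim V(x)$. So (i) follows from Theorem 3.2.4.

Let $B=\mathbf R^n$. If $\mathcal H^{n-d}(M)=0$, then $\mathcal H^{n+1-d}(M\times\mathbf R)=0$, contrary to Theorem 3.2.4 (iv).

Next, if $\dim V(x)\ge j$, then $\mathrm{ind}(V(x)-q)\ge j$ for all $q$ close to a relative interior point of $\mathrm{Co}(V(x))$. Apply Lemma 3.2.1 (ii) to the monotone mappings $V-q$ with $q$ rational. The case $j=d$ gives $\sigma$-finiteness. The case $j=d+1$ shows that $\dim V(x)=d$ for almost every $x\in M$. □

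**Theorem 3.3.2** *Let $K$ be solid, and let $V$ be regular and monotone. The following are equivalent:*

(i) *no value $V(x)$ with $x\in\mathrm{int}(K)$ is perforated;*

(ii) *every value $V(x)$ with $x\in\mathrm{int}(K)$ is convex;*

(iii) *for every $q\in B^*$, the mapping $V-q$ is solvable on every nonempty weakly compact convex subset of $K$;*

(iv) *the restriction of $V$ to $\mathrm{int}(K)$ is maximal among monotone mappings on $\mathrm{int}(K)$.*

**Proof.** Theorem 3.3.1 gives (i) ⇒ (ii), and Theorem 3.2.5 gives (ii) ⇒ (iii).

Assume (iii). Let $x\in\mathrm{int}(K)$ and $q\in B^*$ satisfy $\langle y-q,u-x\rangle\ge0$ for all $u\in\mathrm{int}(K)$ and $y\in V(u)$. Then $x$ is a Minty point of $\mathrm{int}(K)$ for $V-q$. By Lemma 3.1.3 it is a solution. Since $x$ is an interior point, this means that $q\in V(x)$. This proves (iv).

Finally, $x\mapsto\mathrm{Co}(V(x))$ is monotone, so (iv) implies that the interior values are convex. This gives (i). □

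A perforated set of dimension $d$ retracts onto a $(d-1)$-sphere, by radial projection from a missing point of its convex hull. The next corollary follows at once.

**Corollary 3.3.3** *Let $K$ be solid, and let $V$ be regular and monotone. Suppose that no finite-dimensional value at an interior point retracts onto a sphere. This holds if each such value is contractible, or has the fixed point property, or is acyclic over some field, which may depend on the point. Then $V(x)$ is convex for all $x\in\mathrm{int}(K)$.* □

We next show that no perforated set can be left off the list of obstructions.

**Theorem 3.3.4** *Let $\mathcal A$ be a family of nonempty compact subsets of $\mathbf R^n$ that contains all singletons. The following are equivalent:*

(i) *$GVIP(V-q,P)$ has a solution for every regular monotone $V$ on $\mathbf R^n$ with values in $\mathcal A$, every $q\in\mathbf R^n$, and every nonempty compact convex $P$;*

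(ii) *$\mathcal A$ has no perforated member.*

**Proof.** In view of Theorem 3.3.2, it suffices to construct, for a given perforated set $A$, a regular monotone mapping whose values are $A$ and singletons. We may assume that $D=\mathrm{Co}(A)$ is solid. Otherwise we translate $A$, work in its span, and compose with the orthogonal projection onto that span.

Write $D=\bigcap_{k\ge1}D_k$, where $D_k$ is a closed ball with center $c_k$, and put

$$g(y)=\sum_{k\ge1}\frac{\mathrm{dist}(y,D_k)^2}{2^k(1+|c_k|^2)}.$$

This function is convex, continuously differentiable and superlinear, and its set of minimizers is $D$. Hence $T=(\nabla g)^{-1}$ is a regular monotone mapping on $\mathbf R^n$, and $T(0)=D$.

For $x\ne0$, the convex set $T(x)$ is disjoint from $D$, and $g$ is affine on it. The $k$th term of $g$ is strictly convex on every segment outside $D_k$. So a nondegenerate segment on which $g$ is affine lies in $D$. Therefore $T(x)$ is a singleton.

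Put $V(0)=A$, and $V(x)=T(x)$ for $x\ne0$. This mapping is monotone. Every cluster point of $T(x)$ as $x\to0$, $x\neq0$, lies in $\partial D\subset A$. Hence $V$ is regular. □

### 3.4. Analysis of the Solution Set

We consider two hypotheses, the second of which is that of [18].

**(H1)** $K$ is solid, and no value $V(x)$ with $x\in\mathrm{int}(K)$ is ray-perforated.

**(H2)** $B=\mathbf R^n$ and $V(x)=\{\theta(x,y):y\in F(x)\}$. Here $F$ is a regular contractible-valued mapping from $K$ into a closed convex set $Y\subset\mathbf R^m$, and $\theta:K\times Y\to\mathbf R^n$ is continuous.

Under (H2), $V$ is automatically regular. If $V$ is quasimonotone, then either hypothesis makes it solvable on every polytope in $K$, by Theorems 3.2.5 and 2.5. By Lemma 3.1.4, it is then solvable on every nonempty weakly compact convex subset of $K$.

**Corollary 3.4.1** *Suppose that (H2) holds and $x\in\mathrm{int}(K)$. If $V$ is quasimonotone, then $V(x)$ is ray-convex. If $V$ is monotone, then $V(x)$ is convex.*

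**Proof.** The first assertion follows from Theorem 3.2.5. For the second, note that $V-q$ also satisfies (H2), and apply Theorem 3.3.2. □

**Theorem 3.4.2** *Let $V$ be regular and pseudo-monotone, and suppose that (H1) or (H2) holds. For every convex $P\subset K$, the solution set of $GVIP(V,P)$ is the set of Minty points of $P$. It is therefore convex, and it is closed if $P$ is closed.*

**Proof.** A solution is a Minty point by pseudo-monotonicity. The converse is Lemma 3.1.3. The set of Minty points is the intersection of $P$ with a family of closed half-spaces. □

## 4. Quasi-Variational Inequality and Complementarity Problems

Let $X$ be a convex-valued mapping from $K$ into itself. The problem $GQVIP(X,V)$ of Chan and Pang [8] asks for a point $x\in X(x)$ that solves $GVIP(V,X(x))$. When $X(x)=m(x)+L(x)$ with $L(x)$ a convex cone, this is the generalized implicit complementarity problem [18, Lemma 4.1]. Let $W(x)$ denote the closed convex hull of $V(x)$.

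**Theorem 4.1** *Let $V$ be regular and pseudo-monotone on $K$, and suppose that (H1) or (H2) holds. Then $GQVIP(X,V)$ and $GQVIP(X,W)$ have the same solutions.*

**Proof.** Every solution for $V$ is a solution for $W$. Conversely, let $x\in X(x)$ and $w\in W(x)$ satisfy $\langle w,u-x\rangle\ge0$ for all $u\in X(x)$. For each such $u$, some $y\in V(x)$ has $\langle y,u-x\rangle\ge\langle w,u-x\rangle\ge0$. By pseudo-monotonicity, $x$ is a Minty point of $X(x)$ for $V$. Now apply Theorem 3.4.2. □

Thus any existence theorem that applies to the convex-valued problem $GQVIP(X,W)$ also gives a solution for $V$.

**Remark.** Under (H1), pseudo-monotonicity on $K$ cannot be replaced by monotonicity *with respect to* $X$ [18, Definition 3.2.5], which involves only the fixed points of $X$. Take $F_0$ and $Q_0$ from the remarks in Section 3.2 and a nonzero $c\in\mathbf R^2$. On $\mathbf R^2\times\mathbf R^2$, put

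$$X(x,z)=\{x+z\}\times(Q_0-x),\qquad V(x,z)=\{x+c\}\times F_0(x).$$

The fixed points of $X$ form $Q_0\times\{0\}$, on which $V$ is strongly monotone. No value of $V$ is ray-perforated. However, $GQVIP(X,V)$ reduces to $GVIP(F_0,Q_0)$ and has no solution, while the origin solves $GQVIP(X,W)$.

**Theorem 4.2** *Let $K\subset\mathbf R^n$ be a closed convex cone with dual cone $K^*$. Let $V$ be regular and pseudo-monotone, and suppose that (H1) or (H2) holds. If there exist $x_0\in K$ and $y_0\in V(x_0)\cap\mathrm{int}(K^*)$, then the set*

$$S=\{x\in K:\ \langle y,x\rangle=0\text{ for some }y\in V(x)\cap K^*\}$$

*is nonempty, compact and convex.*

**Proof.** By [18, Corollary 4.2], $S$ is the solution set of $GVIP(V,K)$. It is closed and convex by Theorem 3.4.2.

The set $D=\{x\in K:\langle y_0,x-x_0\rangle\le0\}$ is compact and contains $x_0$. By pseudo-monotonicity, it contains every solution on any convex subset of $K$ containing $x_0$. In particular, $S\subset D$.

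Let $U$ be a closed ball with $D\subset\mathrm{int}(U)$. There is a solution on $K\cap U$. It lies in $\mathrm{int}(U)$, so it is a solution on $K$. □

**Remark.** Under (H2), these are the hypotheses of [18, Theorem 3.3.6], which gives nonemptiness and compactness. Convexity is stated in [18, Corollary 3.3.9] for monotone $V$ and affine $\theta$. It is derived there from a theorem that requires $F$ to have a convex graph, which the corollary does not assume. Theorem 4.2 supplies a proof and removes both restrictions.

## 5. Applications

### 5.1. Nearest Points

Let $Z\subset\mathbf R^n$ be nonempty and closed, and let $\Pi(x)$ be the set of points of $Z$ nearest to $x$. The *medial axis* $M$ is the set where $\Pi$ is not single-valued. By the classical theorem of Bunt and Motzkin, $M$ is nonempty when $Z$ is not convex.

Upper bounds for the size of $M$ and its strata follow from [2, 19]. Białożyt [6] studied the relation between the dimensions of $M$ and of $\Pi(x)$ for definable sets. The next result holds for arbitrary closed sets, and is closely related to the propagation theorem of [1].

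**Theorem 5.1.1** *Let $U$ be an open ball or $\mathbf R^n$, and suppose that $M\cap U\neq\emptyset$. Let $d=\min_{x\in M\cap U}\dim\Pi(x)$. Then $M\cap U$ has positive and $\sigma$-finite $\mathcal H^{n-d}$ measure. At $\mathcal H^{n-d}$-almost every point $x$ of it, $\Pi(x)$ is a round $(d-1)$-sphere, which for $d=1$ means a pair of points.*

**Proof.** The mapping $\Pi$ is regular and monotone. Each value lies on a sphere, so it is convex only if it is a singleton. By Theorem 3.3.1 on the closure of $U$, it remains to identify a perforated value $A$ of dimension $d$.

Such a value lies on a round $(d-1)$-sphere $S$ in its affine hull. Fix a relative interior point of $\mathrm{Co}(A)$. Each ray from it in the affine hull meets $S$ exactly once. The ray also meets the relative boundary of $\mathrm{Co}(A)$, which is contained in $A\subset S$. Hence $A=S$. □

### 5.2. Dual Problems and Saddle Points

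Let $U$ be a compact metric space, and let $f:U\to\mathbf R$ and $g:U\to\mathbf R^m$ be continuous. Put $\varphi(u,\lambda)=f(u)+\langle\lambda,g(u)\rangle$ and

$$R(\lambda)=\{g(u):u\text{ minimizes }\varphi(\cdot,\lambda)\text{ on }U\},\qquad\lambda\in\mathbf R^m_+.$$

**Theorem 5.2.1** *Suppose that $g(u_0)<0$ componentwise for some $u_0\in U$, and that $R(\lambda)$ is not perforated for any $\lambda\in\mathrm{int}(\mathbf R^m_+)$. Then $\varphi$ has a saddle point on $U\times\mathbf R^m_+$. In particular, the problem $\min\{f(u):g(u)\le0\}$ has no duality gap.*

**Proof.** The mapping $V=-R$ is regular and monotone on $\mathbf R^m_+$. By Theorem 3.3.2 it is solvable on all polytopes there.

The continuous function $h(\lambda)=\min_u\varphi(u,\lambda)$ is bounded above by $\varphi(u_0,\lambda)$, so it attains its maximum over $\mathbf R^m_+$ at some $\bar\lambda$. If $u$ minimizes $\varphi(\cdot,\lambda)$, then

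$$\langle-g(u),\lambda-\bar\lambda\rangle=\varphi(u,\bar\lambda)-h(\lambda)\ge h(\bar\lambda)-h(\lambda)\ge0.$$

So $\bar\lambda$ is a Minty point. By Lemma 3.1.3, some minimizer $\bar u$ of $\varphi(\cdot,\bar\lambda)$ satisfies $\langle g(\bar u),\lambda-\bar\lambda\rangle\le0$ for all $\lambda\ge0$. Thus $(\bar u,\bar\lambda)$ is a saddle point. □

### 5.3. Markets with Utility

Let $u:\mathbf R^n_+\to\mathbf R$ be a continuous utility function with no local maximum. For a price vector $p\in\mathrm{int}(\mathbf R^n_+)$, let $D(p)$ be the set of maximizers of $u$ on $\{x\ge0:\langle p,x\rangle\le1\}$.

**Theorem 5.3.1** *Either every demand set $D(p)$ is convex, or some demand set is perforated. In particular, if all demand sets are contractible, then they are all convex.*

**Proof.** By Berge's maximum theorem [3], $-D$ is regular on every closed ball in $\mathrm{int}(\mathbf R^n_+)$. Since $u$ has no local maximum, $\langle p,x\rangle=1$ for all $x\in D(p)$.

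Let $x\in D(p)$ and $x'\in D(p')$, and suppose that $\langle-x,p'-p\rangle\ge0$. Then $\langle p',x\rangle\le1$, so $u(x')\ge u(x)$. This forces $\langle p,x'\rangle\ge1$, for otherwise some bundle near $x'$ would be affordable at $p$ and better than $x$. Hence $\langle-x',p'-p\rangle\ge0$, and $-D$ is pseudo-monotone.

The result follows from Theorem 3.2.5 on each such ball, together with Lemma 2.4 (ii). □
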